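# Fitted Q-Iteration with Continuous Actions beyond Least Squares: Tail Transfers and Minimax Rates for Nonparametric Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least-squares fitted Q-iteration (FQI) is known to have the optimal exponent for continuous actions when the function class has polylogarithmic entropy and the residuals have smoothness at most two. We determine the minimax rate for every polynomial entropy and every smoothness, and we show that least squares misses it. Suppose that the class is Bellman complete with entropy $t^{-q}$ at scale $t$, the residuals are $\beta$-smooth in a $d_A$-dimensional action, and the transitions have bounded densities. With effective horizon $H$, the minimax loss from $N$ restart transitions is $H(H^2/N)^{1/(2+q+d_A/\beta)}$ up to logarithms. FQI attains it from adaptive, replayed data once the squared loss is replaced by a scan over level sets. We find the exact worst-case exponent of least squares, which is strictly worse for every $q>0$. We also obtain matching bounds for all transition dimensions between deterministic dynamics and bounded densities. An optimistic variant of the scan needs no exploration floor.

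## 1 Introduction

*Fitted Q-iteration* learns a policy by repeatedly fitting a function class to the labels $R+\gamma\max_aQ_k(S',a)$. Haußmann, Çelikok and Kandemir (2026), henceforth HÇK, analyze its least-squares version for continuous actions and adaptive data. Their main theorem gives the loss $N^{-\beta/(d_A+2\beta)}$ under bounded transition densities and $N^{-1/(d_S+d_A+2)}$ under deterministic dynamics, with lower bounds of the same exponents. It requires polylogarithmic entropy, smoothness $\beta\le2$, fresh batches and a density floor of the data. Its two sides differ in the horizon $H=(1-\gamma)^{-1}$. We lift these four restrictions and close the horizon gap for restart data. For large classes, this requires a different regression step.

**Two Losses.** *One norm for all scales.* Let $p=d_A/\beta$. A residual of height $t$ at the greedy action may occupy a volume of only $t^p$, so its $L^2$ norm may be only $t^{1+p/2}$. Least squares must resolve the class at this finer scale, and it pays the entropy there. A test on the set where the residual exceeds $t$ needs only a net at scale $t$. The sample complexity then drops from $t^{-(2+q)(1+p/2)}$ to $t^{-(2+p+q)}$.

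*Two extremes of noise.* Bounded densities make the state dimension free, and deterministic dynamics charge all of it. When noise enters in $\kappa$ directions, only the other $d_S-\kappa$ directions need smoothing.

**Table 1: Summary of Rates.** Expected loss up to logarithms, for classes bounded by $H$. The state smoothness is $\alpha$. In the first two rows $p=d_A/\beta$. In the last two, $p=d_A/\beta+(d_S-\kappa)/\alpha$, with $\kappa=0$ in row three. The second HÇK entry combines their residual bound with their transfer.

| Regime | HÇK, upper bound | This paper, upper and lower bound |
|---|---|---|
| bounded densities, $q=0$ | $H^2(H^3/N)^{1/(2+p)}$, for $\beta\le2$ | $H(H^2/N)^{1/(2+p)}$, all $\beta$ |
| bounded densities, $q>0$ | $N^{-1/(2+p+2q+pq)}$, for $q\le1$, $\beta\le2$ | $H(H^2/N)^{1/(2+p+q)}$, all $q,\beta$ |
| deterministic dynamics | $H^2(H^3/N)^{1/(2+p)}$, for $q=0$, $\alpha=\beta=1$ | $HN^{-1/(2+p)}$, all $q,\alpha,\beta$ |
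| transitions of dimension $\kappa$ | – | $H(H^2/N)^{1/(2+p+\min\{q,\kappa/\alpha\})}$ |

**Theorem 1 (Informal).** *For a Bellman-complete class and adaptive data with a density floor, FQI with scan regression attains the last column of Table 1 when it plays its greedy policies in reverse order. No learner with restart data does better, even for one class that does not depend on $N$. Under bounded densities, the worst-case loss of least-squares FQI is $N^{-1/\vartheta}$ up to logarithms, where $\vartheta=(1+p/2)\max\{2+q,2q\}$.*

So polylogarithmic entropy is the only case on this scale in which least squares has the optimal worst-case exponent.

**Contributions.** *(i)* We bound the tail of the Bellman residual at all levels under arbitrary data reuse (Theorem 3). We transfer this bound to greedy policies for every smoothness (Lemma 4), which gives the main result (Theorem 6). *(ii)* We remove the floor by optimism (Theorem 7). *(iii)* We prove lower bounds that match jointly in the sample size, the horizon, and the smoothness and entropy constants (Theorem 8). They settle the question of HÇK about a fixed class, and they extend the exponent $1/(d_S+d_A+2)$ to unrestricted learners. *(iv)* We find the exact exponent of least squares (Theorem 9).

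**Related Work.** *Continuous actions.* Antos et al. (2007) treat Lipschitz problems by policy search. Maran et al. (2024) obtain the optimal exponent for models that are smooth in state and action, using a generative model. Lin et al. (2026) study function-valued actions with data reuse, and they transfer an $L^2$ error by a Hölder-type inequality. HÇK is the closest work, and we use its setting.

*Regression under a change of measure.* Comparing candidates on sets where they disagree goes back to Yatracos (1985), and scanning residuals over windows to Nemirovski (1985). Amortila et al. (2024) show that least squares amplifies sup-norm misspecification. Their disagreement-based estimator avoids this for finite classes, offline and online. Applied to a net, their quantile bound gives Theorem 3 at one level for i.i.d. regression. Ma et al. (2023) show that constrained kernel least squares can be suboptimal under covariate shift. The $L^2$ rate of least squares for $q>2$ is due to Birgé and Massart (1993).

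*Horizon.* Reversed policies (Scherrer and Lesner, 2012) and residual minimization (Xie and Jiang, 2020) each save a factor $H$. For finite actions, Xi and Xie (2026) prove that the resulting dependence is optimal offline, and that the last iterate of least-squares FQI does not attain it. Our lower bounds use two devices from their construction: all candidates share one state-value function, and the slowly exiting states are hidden. We combine these with the hidden bumps of contextual bandits (Slivkins, 2014).

*Exploration.* Theorem 7 uses the optimism of Jin et al. (2021). Its potential argument combines coverability (Xie et al., 2023) with the per-context ellipsoids of Xu and Zeevi (2020).

## 2 Setting and error propagation

The state space $S$ is Borel, the action space $A\subset\mathbb R^{d_A}$ is a convex body with $d_A\ge1$, and $X=S\times A$. Rewards lie in $[-1,1]$, their mean $r$ is upper semicontinuous (USC), and the kernel $P$ is weakly continuous. For bounded USC $f$, let $V_f=\max_af(\cdot,a)$ and $T^*f=r+\gamma PV_f$. Such an $f$ has a Borel greedy selector $\pi_f$, and $T^*$ has a unique bounded USC fixed point $Q^*$ (Bertsekas and Shreve, 1978; HÇK, Section 2). All selectors and minimizers below are chosen measurably.

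A policy is a sequence of kernels from $S$ to $A$. Its discounted return from the initial law $\rho$ is $\mathcal J(\pi)$, and $\operatorname{Loss}(\pi)=\int V_{Q^*}\,d\rho-\mathcal J(\pi)$. For stationary policies, this is the loss of HÇK.

**Assumption 1 (Function class).** $\mathcal F$ is a sup-norm compact set of USC functions bounded by $B\ge H$. For some $E,L\ge1$ and $q,b\ge0$, its internal covering numbers satisfy
$$\log N_\infty(t)\le E\,t^{-q}\log^b(3BL/t),\qquad 0<t\le1 .$$

A *residual* is a function $f-T^*g$ with $f,g\in\mathcal F$. Since $1+\gamma B\le B$, residuals are bounded by $2B$. Let
$$\varepsilon_{\rm app}=\sup_{g\in\mathcal F\cup\{Q^*\}}\ \min_{f\in\mathcal F}\|f-T^*g\|_\infty .$$
If $\mathcal F$ is *complete*, meaning $T^*\mathcal F\subseteq\mathcal F$, then $Q^*\in\mathcal F$ and $\varepsilon_{\rm app}=0$.

Below, cubes are axis-parallel, polynomials have degree at most a fixed $\ell$, and $\alpha,\beta>0$. We let $\lambda_A$ be uniform on $A$ and put $\lambda=\lambda_S\otimes\lambda_A$.

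**Assumption 2 (Spread and smoothness).** One of the following holds, and $\rho$ and all $P(\cdot\mid x)$ are *spread* in the corresponding sense.

- **(D)** *Bounded densities.* $\lambda_S$ is a probability measure, and a law is spread if it is at most $D\lambda_S$. For every residual $e$, state $s$ and cube $I_A$ of side $v$, the function $e(s,\cdot)$ is within $Lv^\beta$ of a polynomial on $I_A\cap A$. We set $p=d_A/\beta$.
- **(F)** *Dimension $\kappa\in[0,d_S]$.* $S\subset\mathbb R^{d_S}$ is a convex body with uniform law $\lambda_S$. A law is spread if it gives mass at most $Du^\kappa$ to every cube of side $u$. For cubes $I_S,I_A$ of sides $u,v$, every residual is within $L(u^\alpha+v^\beta)$ of a polynomial on $(I_S\times I_A)\cap X$. We set $p=d_A/\beta+(d_S-\kappa)/\alpha$ and $\bar p=p+\kappa/\alpha$.

Every law is spread when $\kappa=0$ and $D=1$. The continuous regimes of HÇK are (D) with $\beta\le2$, and (F) with $\kappa=0$ and $\alpha=\beta=1$. Our rates are expressed through
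$$\tau(x)=\Big(\frac{EL^p}{x}\Big)^{1/(2+p+q)},\qquad \bar\tau(x)=\Big(\frac{L^{\bar p}}{x}\Big)^{1/(2+\bar p)} .$$

Constants $c,C>0$ depend only on $\alpha,\beta,\kappa,q,b,\ell,D$, the convex bodies, and the floor constant $c_\mu$ defined below. The sign $\lesssim$ hides such a constant and a power of $\log N$. In upper bounds, $N$ exceeds a threshold that is polynomial in $B,E,L$.

**From Residuals to Loss.** Let $\mathcal N$ be the set of laws on $X$ whose state marginal is spread, and let $\|e\|_{\mathcal N}=\sup_{\nu\in\mathcal N}\int|e|\,d\nu$. For iterates $Q_0,\dots,Q_K\in\mathcal F$, the *reversed policy* $\pi^{\rm rev}$ plays $\pi_{Q_{K-h}}$ at time $h<K$ and $\pi_{Q_0}$ afterwards.

**Lemma 2 (Propagation).** *Every $f\in\mathcal F$ satisfies $\operatorname{Loss}(\pi_f)\le2H\|f-T^*f\|_{\mathcal N}$. If $\|Q_{k+1}-T^*Q_k\|_{\mathcal N}\le\eta$ for all $k<K$, then*
$$\operatorname{Loss}(\pi^{\rm rev})\le2H\eta+4B\gamma^K,\qquad \operatorname{Loss}(\pi_{Q_K})\le4H^2\eta+8HB\gamma^K .$$

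These are versions of known bounds (Munos, 2007; Scherrer and Lesner, 2012; Xie and Jiang, 2020). Appendix A proves them.

## 3 Adaptive data and scan regression

**Assumption 3 (Adaptive data).** The transitions $(X_i,R_i,S_i')$, $i\le N$, are adapted to a filtration $(\mathcal H_i)$. Given $\mathcal H_{i-1}$ and $X_i$, the reward has mean $r(X_i)$ and $S_i'\sim P(\cdot\mid X_i)$. The law of $X_i$ given $\mathcal H_{i-1}$ is denoted by $\mu_i$.

A *window* is a deterministic set $W\subseteq\{1,\dots,N\}$, with design $\mu_W=|W|^{-1}\sum_{i\in W}\mu_i$. It *has a floor* if $\mu_W\ge c_\mu\lambda$ almost surely. The labels of a target $g$ are $Y_i^g=R_i+\gamma V_g(S_i')$, and round $k$ fits the labels of $Q_k$ on a window $W_k$. Windows may overlap or coincide, which covers replay. They are *fresh* if each $Q_k$ is determined before $W_k$ begins.

Fix a window of size $n$. For $G\subseteq X$, let $n_G$ count the $i\in W$ with $X_i\in G$, and let $\operatorname{av}_G$ be the average over these indices.

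Let $t_j=2^{-j}B$ for $0\le j\le j_*=\lceil\log_2(BN)\rceil$, and let $\mathcal F_j\subseteq\mathcal F$ be a smallest $t_j$-net. Put $\iota=\log(3N^3(j_*+1))$ and $\Lambda_j=4\log|\mathcal F_j|+\iota$. The test sets of level $j$ are
$$\mathcal G_j=\big\{\{f_1-f_2\ge9t_j\}:f_1,f_2\in\mathcal F_j\big\}.$$
The *scan statistic* is
$$\operatorname{Scan}(f,g)=\max_{j\le j_*}\ \max_{G\in\mathcal G_j,\ n_G\ge1}\Big[\big|\operatorname{av}_G\big(f(X_i)-Y_i^g\big)\big|-B\sqrt{2\Lambda_j/n_G}-2t_j\Big]_+ ,$$
where an empty maximum is zero. It uses no knowledge of the smoothness, the spread, the floor or the approximation error.

**Theorem 3 (Tail of the Bellman residual).** *Under Assumptions 1 and 3, the following holds with probability at least $1-N^{-2}$, for all $f,g\in\mathcal F$ and $e=f-T^*g$. First, $\operatorname{Scan}(f,g)\le\|e\|_\infty$. Second, for every $j$ with $t_j\ge\max\{\operatorname{Scan}(f,g),\varepsilon_{\rm app}\}$,*
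$$\mu_W(|e|\ge12t_j)\le\frac{36B^2\Lambda_j}{n\,t_j^2}.$$

Taking the largest $t_j\le t/12$ gives, for every $t\ge24\max\{\operatorname{Scan}(f,g),\varepsilon_{\rm app},1/N\}$,
$$\mu_W(|e|>t)\lesssim\frac{B^2E\max\{1,t^{-q}\}}{n\,t^2}.\tag{1}$$
So errors of size $t$ are charged only the entropy at scale $t$. The proof is in Appendix B.

## 4 Transfers, rates and lower bounds

The upper bounds of this section are proved in Appendix C, and the lower bounds in Appendix D.

### 4.1 Tail transfer

A smooth residual that is large at one point is large on a box nearby. This observation replaces the smoothing kernels of HÇK and carries out their suggestion of a higher-order interpolation.

**Lemma 4 (Plateaus and tail transfer).** *Let Assumption 2 hold, let $e$ be a residual, let $t>0$, and put $\theta=\min\{1,t/L\}$.*

*(i) Under (F), suppose that $|e(s,a)|>t$. Then $e$ has constant sign and $|e|>t/4$ on a box $I_S\times I_A\subseteq X$ with sides $c\theta^{1/\alpha}$ and $c\theta^{1/\beta}$. All points of $I_S$ lie within $C\theta^{1/\alpha}$ of $s$.*

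*(ii) Under (D) or (F), every $\nu\in\mathcal N$ satisfies $\nu(|e|>t)\le C\theta^{-p}\,\lambda(|e|>t/4)$.*

### 4.2 Scanning boxes

Under (F), boxes can serve as test sets, and then the entropy plays no role. Let $\mathcal G_\square$ contain all products of a dyadic state cube and a dyadic action cube that lie in $X$ and have $\lambda$-measure at least $1/N$. There are at most $CN\log^2N$ of them, so $\Lambda_\square=\log|\mathcal G_\square|+\iota\lesssim1$. For labels $Y_i$ and a noise level $\varsigma\in[1,B]$, let
$$\operatorname{Scan}_\square(f)=\max_{G\in\mathcal G_\square,\ n_G\ge1}\Big[\big|\operatorname{av}_G(f(X_i)-Y_i)\big|-\varsigma\sqrt{2\Lambda_\square/n_G}\Big]_+ .$$

**Proposition 5 (Uniform residual bound).** *Assume (F), and let the window have a floor and size $n\ge\sqrt N$. Let $g\in\mathcal F$ be determined before the window begins. Suppose that the labels are adapted and that, given $\mathcal H_{i-1}$ and $X_i$, the label $Y_i$ has mean $T^*g(X_i)$ and lies in an interval of length $2\varsigma$. Put $\eta(x)=C\Lambda_\square\bar\tau(x)$. With probability at least $1-N^{-2}$, all $f\in\mathcal F$ satisfy*
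$$\operatorname{Scan}_\square(f)\le\|f-T^*g\|_\infty\le8\operatorname{Scan}_\square(f)+\eta(n/\varsigma^2).$$
*Under deterministic dynamics, with $Y_i=Y_i^g$ and $\varsigma=1$, this holds for all $g\in\mathcal F$ simultaneously.*

### 4.3 Main result

*Scan-FQI* starts from any $Q_0\in\mathcal F$ and runs $K=\lceil2H\log N\rceil$ rounds. In round $k$, the iterate $Q_{k+1}$ minimizes $\operatorname{Scan}(\cdot,Q_k)$ on $W_k$ up to $\varepsilon_{\rm opt}$. The *fixed-point version* $\widehat Q$ minimizes $f\mapsto\operatorname{Scan}(f,f)$ on one window up to $\varepsilon_{\rm opt}$. Put $\varepsilon=\varepsilon_{\rm app}+\varepsilon_{\rm opt}$.

**Theorem 6 (Rates of scan-FQI).** *Let Assumptions 1–3 hold, and let every window used have a floor and size at least $n\ge\sqrt N$.*

*(a) For arbitrary windows, including full replay with $n=N$,*
$$\mathbb E\operatorname{Loss}(\pi^{\rm rev})+\mathbb E\operatorname{Loss}(\pi_{\widehat Q})\lesssim H\big(\tau(n/B^2)+\varepsilon\big),$$
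$$\mathbb E\operatorname{Loss}(\pi_{Q_K})\lesssim H^2\big(\tau(n/B^2)+\varepsilon\big).$$

*(b) Under (F) with deterministic dynamics, the box scan with $\varsigma=1$ satisfies the same bounds with $\bar\tau(n)$ in place of $\tau(n/B^2)$.*

*(c) Under (F) with fresh windows, the box scan with $\varsigma=B$ satisfies the bounds for $\pi^{\rm rev}$ and $\pi_{Q_K}$ with $\bar\tau(n/B^2)$. If $\varepsilon=0$, the recentered schedule of Appendix C uses at most $N$ transitions in total and gives $\mathbb E\operatorname{Loss}(\pi^{\rm rev})\lesssim H\bar\tau(N/B^2)$.*

The approximation error enters linearly, whereas the $L^2$ transfer raises it to the power $2/(2+p)$. Approximate maximization is covered as well. An error $\varepsilon'$ in the labels changes the scan by at most $\varepsilon'$, so it adds $2\varepsilon'$ to $\varepsilon_{\rm opt}$. Playing $\varepsilon'$-greedy actions adds $H\varepsilon'$ to the bounds, by identities (2) and (3) in Appendix A.

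### 4.4 Learning without a floor

Consider $N$ episodes that start from $\rho$. Before episode $k$, choose $f_k$ to maximize $\int V_f\,d\rho$ among the $f\in\mathcal F$ with $\operatorname{Scan}(f,f)=0$ on the stored data. If there is no such $f$, choose any element of $\mathcal F$. Follow $\pi_{f_k}$ without exploration noise, stop after each transition with probability $1-\gamma$, and store the last transition.

**Theorem 7 (Regret of the behavior).** *Under Assumptions 1 and 2 with a complete class,*
$$\sum_{k=1}^N\mathbb E\operatorname{Loss}(\pi_{f_k})\lesssim NH\,\tau(N/B^2).$$

So the policy of a uniformly chosen episode has the rate of Theorem 6(a), and the behavior has sublinear regret. The procedure takes $NH$ transitions in expectation.

### 4.5 Lower bounds

A *learner* knows $\mathcal F$ and $\rho$. It draws each of $N$ state–action pairs from a kernel given its past and its internal randomness, observes the transitions, and outputs a policy. It is a *restart learner* if its conditional state laws are at most $M_S\lambda_S$. Let $\tau_*=\tau$ under (D) and $\tau_*=\min\{\tau,\bar\tau\}$ under (F).

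**Theorem 8 (Minimax lower bounds).** *Let $\gamma\ge1/2$ and $\ell+1\ge\max\{\alpha,\beta\}$, ignoring $\alpha$ under (D). In each case below there are a class $\mathcal F$ with $B=H$, independent of $N$, and a family of MDPs for which $\mathcal F$ is complete and Assumptions 1 and 2 hold. For all large $N$, the worst-case expected loss on the family is at least:*

*(a) $cH\tau_*\big(N/(M_SH^2)\big)$ for every restart learner, under (D) or (F);*

*(b) $cH\tau(N)$ for every learner, under (D);*

*(c) $cH\bar\tau(N/M_S)$ for every restart learner, with deterministic dynamics;*

*(d) $c_\gamma N^{-1/(d_S+d_A+2)}$ for every learner, with deterministic dynamics, $\alpha=\beta=1$ and $q=0$.*

*In (a)–(c), $E,L\ge1$ are arbitrary, and the assumptions hold with constants $CE$, $CL$, $D=C$ and $b=1$. Here $c$ and $C$ depend only on the exponents, $\ell$ and the dimensions. In (d), $b=2$, and $E,L,c_\gamma$ depend on $\gamma$ and the dimensions.*

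Parts (a) and (c) match Theorem 6 in $N$, $H$, $L$ and $E$, up to logarithms. Parts (b) and (d) cover trajectories and generative models, so the exponent of Theorem 7 is optimal in these two regimes. To apply them, stop that procedure after $2NH$ transitions. By Chebyshev's inequality, this changes its output with probability at most $1/N$.

### 4.6 The exact exponent of least squares

**Theorem 9 (Least squares).** *Let $\vartheta=(1+p/2)\max\{2+q,2q\}$, and run FQI with exact least squares over a complete class.*

*(a) Under the conditions of Theorem 6, $\mathbb E\operatorname{Loss}(\pi_{Q_K})\lesssim n^{-1/\vartheta}$, where the hidden constant may also depend on $B,E,L$.*

*(b) Let $q>0$, with $q\le\bar p$ under (F), and let $\ell$ be as in Theorem 8. For every large $n$, there are an MDP and a complete class that satisfy Assumptions 1 and 2 with constants independent of $n$, and on which the following holds. If the last window consists of $n$ i.i.d. pairs from $\lambda$, then $\mathbb E\operatorname{Loss}(\pi_{Q_K})\ge cn^{-1/\vartheta}$, however ties are broken.*

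For $0<q<2$, part (a) improves the bound of HÇK for their own algorithm. Part (b) shows that no analysis of that algorithm reaches the minimax rate. For example, with $q=2$ and Lipschitz residuals, least squares has rate $N^{-1/(2d_A+4)}$ and the scan has rate $N^{-1/(d_A+4)}$.

## 5 Discussion

**What Is New and What Is Borrowed.** Disagreement tests, reversed policies, chaining, optimism and the hiding of slow states are existing tools, credited above. The recentering in Theorem 6(c) is the variance reduction of Sidford et al. (2018). The new results are the minimax exponent $1/(2+p+\min\{q,\kappa/\alpha\})$ and its bounded-density case, the tail transfer behind it, and the exact separation from least squares.

**Remaining Problems.** *Computation.* The level-set scan ranges over nets of the class, and we give no efficient implementation. *Misspecification.* We measure the approximation error in the supremum norm, while the residual bounds of HÇK allow an $L^2$ error. *Unrestricted learners.* For them we do not determine the optimal horizon dependence. Under (F) with $\kappa<d_S$, we determine their exponent only in the case of Theorem 8(d).

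## AI Disclosure

An AI system (Claude) derived the results and wrote the text. The proofs have not been checked by a person or a proof assistant.

# Appendix

## A Proofs for Section 2

**Proof of Lemma 2.** Mixtures of spread laws are spread. So under every policy, the law of the pair $X_h=(S_h,A_h)$ at time $h$ lies in $\mathcal N$.

With $e_k=Q_{k+1}-T^*Q_k$, we have $r=Q_{k+1}-e_k-\gamma PV_{Q_k}$. Using this at time $h=K-1-k$ and telescoping gives, for every policy,
$$\begin{aligned}\mathbb E\sum_{h<K}\gamma^hr(X_h)={}&\int V_{Q_K}d\rho-\gamma^K\,\mathbb EV_{Q_0}(S_K)-\sum_{h<K}\gamma^h\,\mathbb Ee_{K-1-h}(X_h)\\&-\sum_{h<K}\gamma^h\,\mathbb E\big[V_{Q_{K-h}}(S_h)-Q_{K-h}(X_h)\big].\end{aligned}\tag{2}$$
The last sum is nonnegative, and it vanishes for $\pi^{\rm rev}$. The rewards from time $K$ on contribute at most $B\gamma^K$ in absolute value. Comparing an optimal policy with $\pi^{\rm rev}$ gives its bound.

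Taking all $Q_k=f$ and letting $K\to\infty$ gives, for every bounded USC $f$,
$$\mathcal J(\pi)=\int V_f\,d\rho-\sum_{h\ge0}\gamma^h\,\mathbb E\big[(f-T^*f)(X_h)+V_f(S_h)-f(X_h)\big].\tag{3}$$
The same comparison now gives the bound for $\pi_f$.

Finally, $|V_f-V_{f'}|(s)\le|f-f'|(s,\pi(s))$, where $\pi(s)$ is the greedy action of the function with the larger maximum at $s$. Hence $\|T^*f-T^*f'\|_\infty\le\gamma\|f-f'\|_{\mathcal N}$. By induction, $\|Q_K-Q^*\|_{\mathcal N}\le H\eta+2B\gamma^K$, and $\|Q_K-T^*Q_K\|_{\mathcal N}$ is at most twice this. Apply the bound for $\pi_f$ with $f=Q_K$. ∎

## B Proofs for Section 3

**Lemma 10 (One test set).** *Let $\xi_i$ be adapted. Suppose that, given $\mathcal H_{i-1}$ and $X_i$, it has mean zero and lies in an interval of length $2\varsigma$. For a fixed Borel set $G$ and $\Lambda>0$, with probability at least $1-3n\exp(-\Lambda)$,*
$$\Big|\sum_{i\in W}1_G(X_i)\xi_i\Big|\le\varsigma\sqrt{2\Lambda n_G},\qquad n\mu_W(G)\le2(n_G+\Lambda).$$

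**Proof.** By Hoeffding's lemma, $\exp\big(\theta\sum_i1_G(X_i)\xi_i-\theta^2\varsigma^2n_G/2\big)$ has mean at most one for every real $\theta$. Fix $1\le m\le n$ and take $\theta=\pm\sqrt{2\Lambda/m}/\varsigma$. If $n_G=m$ and the first bound fails, then one of these two variables exceeds $\exp(\Lambda)$. So that bound fails with probability at most $2n\exp(-\Lambda)$.

Next, $\mathbb E[\exp(-1_G(X_i))\mid\mathcal H_{i-1}]\le\exp(-\mu_i(G)/2)$. So $\exp(n\mu_W(G)/2-n_G)$ has mean at most one, and Markov's inequality gives the second bound. ∎

**Proof of Theorem 3.** Let $\xi_i^g=Y_i^g-T^*g(X_i)$. Apply Lemma 10 with $\varsigma=B$ and $\Lambda=\Lambda_j$ to every $j$, $G\in\mathcal G_j$ and $g\in\mathcal F_j$. The total failure probability is at most $\sum_j3N|\mathcal F_j|^3\exp(-\Lambda_j)\le N^{-2}$.

Since $|\xi_i^g-\xi_i^{g'}|\le2\|g-g'\|_\infty$, every $g\in\mathcal F$ and every $G\in\mathcal G_j$ with $n_G\ge1$ then satisfy
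$$|\operatorname{av}_G\xi_i^g|\le b_G:=B\sqrt{2\Lambda_j/n_G}+2t_j .$$
Now $f(X_i)-Y_i^g=e(X_i)-\xi_i^g$. This gives the first claim, and also
$$|\operatorname{av}_Ge(X_i)|\le\operatorname{Scan}(f,g)+2b_G.\tag{4}$$

Fix $j$ as in the second claim. Choose $f_1,f_2\in\mathcal F_j$ with $\|f-f_1\|_\infty\le t_j$ and $\|T^*g-f_2\|_\infty\le2t_j$. The set $G=\{f_1-f_2\ge9t_j\}$ satisfies
$$\{e\ge12t_j\}\subseteq G\subseteq\{e\ge6t_j\}.$$
If $n_G\ge1$, then (4) gives $6t_j\le5t_j+2B\sqrt{2\Lambda_j/n_G}$. So in every case $n_G\le8B^2\Lambda_j/t_j^2$, and hence $n\mu_W(G)\le18B^2\Lambda_j/t_j^2$. Exchanging $f_1$ and $f_2$ handles $\{e\le-12t_j\}$. ∎

## C Proofs for Section 4

### C.1 Transfers

**Proof of Lemma 4.** *Polynomials.* By equivalence of norms, a polynomial $\phi$ has Lipschitz constant at most $C\sup_X|\phi|$ on the convex body $X$. Shrink $X$ by a small constant factor about a maximizer of $|\phi|$. The resulting set contains a cube of constant side $c_0$, on which $\phi$ has constant sign and $|\phi|\ge\frac23\sup_X|\phi|$.

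*(i)* Let $u=c_1\theta^{1/\alpha}$, $v=c_1\theta^{1/\beta}$ and
$$X'=\big(s+u(S-s)\big)\times\big(a+v(A-a)\big)\subseteq X .$$
For a small constant $c_1$, the residual is within $t/4$ of a polynomial $\phi$ on $X'$. Since $(s,a)\in X'$, we have $\sup_{X'}|\phi|>3t/4$. The set $X'$ is an affine image of $X$, so it contains a box with sides $c_0u$ and $c_0v$ on which $\phi$ has constant sign and $|\phi|>t/2$. This box has the stated properties.

*(ii)* Under (F), part (i) gives
$$c\,u^{d_S}v^{d_A}\,1\{|e(s,a)|>t\}\le\int1\{\|s-s'\|_\infty\le Cu\}\,1\{|e(s',a')|>t/4\}\,d\lambda(s',a').$$
Integrate against $\nu$. By Fubini's theorem and the spread condition, the right side becomes at most $Cu^\kappa\lambda(|e|>t/4)$. Since $u^{d_S-\kappa}v^{d_A}=c\theta^p$, the claim follows.

Under (D), the argument of (i) at a fixed state gives
$$c\,v^{d_A}1\{|e(s,a)|>t\}\le\lambda_A(|e(s,\cdot)|>t/4).$$
Integrate against $\nu$, whose state marginal is at most $D\lambda_S$. ∎

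**Proof of Proposition 5.** Apply Lemma 10 to $\xi_i=Y_i-T^*g(X_i)$ and all $G\in\mathcal G_\square$. Under deterministic dynamics, $\xi_i=R_i-r(X_i)$ does not depend on $g$, so one event serves all targets. As before, with $e=f-T^*g$, we obtain the first inequality and
$$|\operatorname{av}_Ge(X_i)|\le\operatorname{Scan}_\square(f)+2\varsigma\sqrt{2\Lambda_\square/n_G}.\tag{5}$$

Let $t=\eta(n/\varsigma^2)$, which is at most one for large $N$. Suppose that $\|e\|_\infty>t':=\max\{t,8\operatorname{Scan}_\square(f)\}$. By Lemma 4(i), $e$ has constant sign and $|e|>t'/4$ on a product $G\subseteq X$ of dyadic cubes with
$$\lambda(G)\ge c(t/L)^{\bar p}=c\,(C\Lambda_\square)^{2+\bar p}\frac{\varsigma^2}{nt^2}.$$
If the constant in $\eta$ is large, then $nc_\mu\lambda(G)\ge1026\Lambda_\square\varsigma^2/t^2$. So $G\in\mathcal G_\square$, and the floor and Lemma 10 give $n_G\ge512\Lambda_\square\varsigma^2/t^2$. Now (5) gives $t'/4<t'/8+t/8$, a contradiction. ∎

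### C.2 Main result

**Proof of Theorem 6.** At most $N$ windows are used, so the relevant events hold together with probability at least $1-1/N$. Their complement contributes at most $2H/N$ to the expected loss, and $\gamma^K\le N^{-2}$. Both terms are absorbed in the stated bounds.

*(a)* Theorem 3 gives $\operatorname{Scan}(Q_{k+1},Q_k)\le\varepsilon$. An element $f$ nearest to $Q^*$ has $\|f-T^*f\|_\infty\le2\varepsilon_{\rm app}$, so $\operatorname{Scan}(\widehat Q,\widehat Q)\le2\varepsilon$.

Let $e$ be any of the corresponding residuals, and let $\tau=\tau(n/B^2)\le1$. By Lemma 4(ii), the floor and (1), all $\nu\in\mathcal N$ and $t\ge192\max\{\varepsilon,1/N\}$ satisfy
$$\nu(|e|>t)\lesssim\tau^{2+p+q}\big(t^{-2}+t^{-2-p-q}\big).$$
The right side has integral at most $2\tau$ over $[\tau,\infty)$. Hence $\|e\|_{\mathcal N}\lesssim\tau+\varepsilon$, and Lemma 2 applies.

*(b), and the first part of (c).* The first inequality of Proposition 5 bounds the attained scans by $2\varepsilon$ in the same way. The second then gives $\|e\|_\infty\le16\varepsilon+\eta(n/\varsigma^2)$. Apply Lemma 2.

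*The recentered schedule.* Let $n_1=\lfloor N/(3K)\rfloor$, and use fresh windows in three phases.

1. Run $K$ rounds of size $n_1$ with $\varsigma=B$, and call the result $\bar Q$. For large $N$,
$$\|\bar Q-Q^*\|_\infty\le H\eta(n_1/B^2)+2B\gamma^K\le\tfrac12 .$$
2. Run one round of size $\lfloor N/3\rfloor$ with target $\bar Q$. Its result $\bar Q^+$ satisfies $\|\bar Q^+-T^*\bar Q\|_\infty\le\eta_2:=\eta(\lfloor N/3\rfloor/B^2)$.
3. Starting from $Q_0=\bar Q$, run $K$ rounds of size $n_1$ with $\varsigma=1$ and labels $\bar Q^+(X_i)+\gamma(V_{Q_k}-V_{\bar Q})(S_i')$.

Suppose inductively that $\|Q_k-Q^*\|_\infty\le1/2$, so that $\|Q_k-\bar Q\|_\infty\le1$. Replacing $\bar Q^+$ by $T^*\bar Q$ gives ideal labels that satisfy Proposition 5 with $g=Q_k$ and $\varsigma=1$. The replacement changes the scan by at most $\eta_2$, so $Q_{k+1}$ has ideal scan at most $2\eta_2$. Therefore
$$\|Q_{k+1}-T^*Q_k\|_\infty\le16\eta_2+\eta(n_1)\lesssim\bar\tau(N/B^2),$$
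where we used $n_1\gtrsim N/H\ge N/B^2$. For large $N$, this residual is at most $1/(2H)$. Then $\|Q_{k+1}-Q^*\|_\infty\le\gamma/2+1/(2H)=1/2$, which continues the induction. Apply Lemma 2 to the third phase. ∎

### C.3 Learning without a floor

**Proof of Theorem 7.** *Optimism.* Let $\nu_k=(1-\gamma)\sum_h\gamma^h\operatorname{Law}(X_h)\in\mathcal N$ be the occupancy of $\pi_{f_k}$. The stored transitions satisfy Assumption 3 with $\mu_k=\nu_k$. Theorem 3 holds for all windows $\{1,\dots,k-1\}$ with probability at least $1-1/N$, and the complement contributes at most $2H$ to the sum.

On this event $Q^*$ is always feasible. With $e_k=f_k-T^*f_k$, identity (3) then gives $\operatorname{Loss}(\pi_{f_k})\le H\int|e_k|\,d\nu_k$. Put $t=\tau(N/B^2)\in[24/N,1]$. Integrating (1) over the levels in $[t,2B]$ gives
$$\sum_{j<k}\int(|e_k|-t)_+^2\,d\nu_j\lesssim B^2Et^{-q}.\tag{6}$$

*Cells.* Let $u=(t/L)^{1/\alpha}$ and $v=(t/L)^{1/\beta}$. We partition $X$ into cells $z$ and put a measure $\zeta$ on the set of cells.

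- Under (F), use a grid with state side $u$ and action side $v$, and give each cell mass $Du^\kappa$.
- Under (D), a cell is a single state times a cell of an action grid of side $v$. Let $\zeta$ be $D\lambda_S$ times counting measure.

In both cases, $\zeta$ has total mass at most $C(L/t)^p$. By the spread condition, $\nu_k=\int\nu_{k,z}\,\zeta(dz)$, where $\nu_{k,z}$ is carried by $z$ and has mass $m_{k,z}\le1$. Define
$$M_z=\sum_km_{k,z},\qquad\Gamma_{k,z}=\sum_{j<k}\int(|e_k|-t)_+^2\,d\nu_{j,z}.$$

*Potential in one cell.* On $z$, the residual $e_k$ is within $2t$ of a polynomial bounded by $4B$. Take an Auerbach basis, for the supremum norm, of the polynomials restricted to $z$. After rescaling, it writes this polynomial as $\langle\theta_k,\phi\rangle$ with $\|\phi\|_2\le1$ and $\|\theta_k\|_2\le CB$. Let
$$\Sigma_k=I+\sum_{j<k}\int\phi\phi^\top d\nu_{j,z},\qquad w_k=\int\phi^\top\Sigma_k^{-1}\phi\,d\nu_{k,z}\le1 .$$
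Since $\det\Sigma_{k+1}\ge(1+w_k)\det\Sigma_k$, we have $\sum_kw_k\le2\log\det\Sigma_{N+1}\lesssim1$.

From $|\langle\theta_k,\phi\rangle|\le3t+(|e_k|-t)_+$ we get $\theta_k^\top\Sigma_k\theta_k\le C(B^2+t^2M_z+\Gamma_{k,z})$. Moreover,
$$\int|\langle\theta_k,\phi\rangle|\,d\nu_{k,z}\le\big(\theta_k^\top\Sigma_k\theta_k\;m_{k,z}\,w_k\big)^{1/2}.$$
Summing over $k$ with the Cauchy–Schwarz inequality gives
$$\sum_k\int|e_k|\,d\nu_{k,z}\lesssim tM_z+B\sqrt{M_z}+\Big(\sum_k\Gamma_{k,z}\Big)^{1/2}.$$

*Summing the cells.* Both sides are measurable in $z$. Integrate against $\zeta$, using $\int M_z\,d\zeta=N$, (6) and Cauchy–Schwarz:
$$\sum_k\int|e_k|\,d\nu_k\lesssim Nt+\sqrt{NB^2EL^pt^{-p-q}}=2Nt .\qquad∎$$

### C.4 Upper bound for least squares

**Proof of Theorem 9(a).** Fix a window of size $n$, write $\|\cdot\|$ for the $L^2(\mu_W)$ norm, and let $e=f-T^*g$. Define
$$U_i=(f(X_i)-Y_i^g)^2-(T^*g(X_i)-Y_i^g)^2,\qquad\mathsf M(f,g)=\|e\|^2-\frac1n\sum_{i\in W}U_i .$$
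The variable $U_i$ has conditional mean $\int e^2d\mu_i$ and satisfies $|U_i|\le4B|e(X_i)|\le8B^2$. It changes by at most $16Bt$ when $f$ and $g$ move by at most $t$.

Let $f_j,g_j\in\mathcal F_j$ be nearest to $f,g$. With probability at least $1-N^{-2}$, for all $f,g$ and $j$,
$$\mathsf M(f_j,g_j)\le\tfrac14\|f_j-T^*g_j\|^2+64B^2\Lambda_j/n,$$
$$\mathsf M(f_j,g_j)-\mathsf M(f_{j-1},g_{j-1})\le CBt_j\sqrt{\Lambda_j/n}\qquad(j\ge1).$$
For the first bound, apply $\exp(x)\le1+x+x^2$, valid for $|x|\le1$, to the martingale increments divided by $64B^2$, and use Markov's inequality. The second is Azuma's inequality. Each uses a union bound over at most $|\mathcal F_j|^4$ choices.

By completeness, a least-squares fit has $\sum_iU_i\le0$, so $\|e\|^2\le\mathsf M(f,g)$. Chaining from level $j_0$ to level $j_1\ge j_0$ gives
$$\tfrac12\|e\|^2\le2t_{j_0}^2+\frac{64B^2\Lambda_{j_0}}n+CB\sum_{j_0<j\le j_1}t_j\sqrt{\frac{\Lambda_j}n}+32Bt_{j_1}.$$
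Take $t_{j_0}\asymp n^{-1/(2+q)}$ and $t_{j_1}\asymp n^{-2/\max\{2+q,2q\}}$. Each summand is $\lesssim t_j^{1-q/2}n^{-1/2}$, so $\|e\|^2\lesssim n^{-2/\max\{2+q,2q\}}$.

Lemma 4(ii), the floor and Markov's inequality give $\nu(|e|>t)\le C\max\{1,L/t\}^p\|e\|^2/t^2$. Integrating over $t\ge\|e\|^{2/(2+p)}$ yields $\|e\|_{\mathcal N}\lesssim n^{-1/\vartheta}$. Conclude by Lemma 2, as in Theorem 6. ∎

## D Lower bounds

### D.1 The hard class

We work under (F). For (D), take $\kappa=d_S$ and $\alpha\le\beta$ so small that $d_S/\alpha\ge q+1$. All state laws below then have bounded densities, and $\tau(x)\le\bar\tau(x)$ for large $x$.

*Islands.* Let $S=[-3,3]^{d_S}$ and $A=[0,1]^{d_A}$. For a height $t$, put $u=(t/L)^{1/\alpha}$ and $v=(t/L)^{1/\beta}$. We consider only heights with $t,v\le1/4$.

Divide $[0,1]^{d_S}$ into $I=\lfloor u^{-\kappa/d_S}\rfloor^{d_S}$ equal cubes, so that $cu^{-\kappa}\le I\le u^{-\kappa}$. At the center of each, place an open cube of side $u$, called an *island*. Its *core* is the concentric cube of side $u/2$. The islands have total $\lambda_S$-measure at most $u^{d_S-\kappa}$.

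Let $\nu$ be uniform on the cores. Its density is at most $Cu^{\kappa-d_S}$, so a cube of side $u'\le u$ has mass at most $Cu'^\kappa$. A cube of side $u'\in[u,1]$ meets at most $(u'I^{1/d_S}+2)^{d_S}$ islands, so its mass is at most $C(u'^{d_S}+u^\kappa)\le Cu'^\kappa$. Thus $\nu$ is spread.

*Gaps.* Split the islands as evenly as possible into $m=\min\{I,\lfloor Et^{-q}\rfloor\}$ groups. Fix $M=\lfloor1/v\rfloor^{d_A}\ge4$ disjoint open action cubes of side $v$.

Take a smooth bump with values in $[0,1]$ that is supported in the open unit cube and equals one on the concentric cube of half the side. Let $\varphi_j(s)$ be the sum of its rescaled copies on the islands of group $j$. Let $\psi_l(a)$ be its copy on the $l$-th action cube, and let $\psi_0=0$. For $\omega\in\{0,\dots,M\}^m$, define
$$\Delta_\omega(s,a)=t\sum_{j=1}^m\varphi_j(s)\big(1-\psi_{\omega_j}(a)\big).$$
Let $\mathcal F^0$ consist of $0$ and all $-\Delta_\omega$ with $\omega\in\{1,\dots,M\}^m$, over all admissible heights $t$ that are powers of $1/2$. This class is compact and does not depend on $N$. Every member has $V_f\equiv0$.

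*Entropy.* The function $0$ covers all heights $t\le\epsilon$. Each larger height contributes $M^m$ functions, so $\log N_\infty(\epsilon)\le CE\epsilon^{-q}\log(3L/\epsilon)$.

*Smoothness.* Consider any function $t\Phi(s/u,a/v)$, where $t\le L\min\{u^\alpha,v^\beta\}$ and the derivatives of $\Phi$ up to order $\ell+1$ are bounded by $C$. On a box with sides $u',v'$, either its Taylor polynomial or the zero polynomial has error at most
$$Ct\min\{1,\max(u'/u,v'/v)\}^{\ell+1}\le CL(u'^\alpha+v'^\beta).\tag{7}$$
This applies to each $\Delta_\omega$, and hence to differences of members of $\mathcal F^0$.

**Lemma 11 (Testing).** *Suppose that the law of $(R,S')$ at $x$ depends on $\omega$ only through $\Delta_\omega(x)$, with Kullback–Leibler divergences at most $C_1(\Delta_\omega(x)-\Delta_{\omega'}(x))^2/\varsigma^2$. Suppose also that, under every $\omega$, the learner makes at most $\bar N$ queries on the islands in expectation, where*
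$$512\,C_1t^2\bar N\le\varsigma^2mM.\tag{8}$$
*Let $\nu'$ give mass $1/I$ to each core. Then every data-dependent kernel $\widehat\pi$ satisfies $\mathbb E_\omega\int\Delta_\omega\,d(\nu'\otimes\widehat\pi)\ge t/2$ on average over $\omega\in\{1,\dots,M\}^m$.*

**Proof.** Group $j$ has $\nu'$-mass $w_j\le2/m$. Let $U_{j,l}$ be the probability that $\widehat\pi$ picks the $l$-th action cube, at a state drawn from $\nu'$ conditioned on group $j$. Then $\sum_lU_{j,l}\le1$, and the integral is at least $t(1-\sum_jw_jU_{j,\omega_j})$.

Let $N_j$ count the queries in group $j$, and put $T=16\bar N/m$. Markov's inequality gives $\sum_jw_j\mathbb P_\omega(N_j>T)\le1/8$.

Fix $j$ and the other coordinates of $\omega$, and write $\mathbb E_l$ for $\omega_j=l$. Stop the run, before the answer, at the first query that makes the count in group $j$ exceed $T$. The variable $U_{j,l}1\{N_j\le T\}$ is a function of the stopped run.

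Let $N_{j,l}$ count the answered queries of this run in group $j$ and action cube $l$, so that $\sum_lN_{j,l}\le T$. By the chain rule, the divergence between the stopped runs under $0$ and $l$ is at most $C_1t^2\mathbb E_0N_{j,l}/\varsigma^2$. Pinsker's and Jensen's inequalities give
$$\frac1M\sum_{l=1}^M\mathbb E_l\big[U_{j,l}1\{N_j\le T\}\big]\le\frac1M+\sqrt{\frac{C_1t^2T}{2\varsigma^2M}}\le\frac14+\frac18 .$$
So the average of $\mathbb E_\omega\sum_jw_jU_{j,\omega_j}$ is at most $1/2$. ∎

For a restart learner we may take $\bar N=M_SNu^{d_S-\kappa}$. If $\kappa=d_S$, we may take $\bar N=N$ for every learner, which corresponds to $M_S=1$. Condition (8) then follows from
$$\frac{M_SN}{\varsigma^2}\,t^2\Big(\frac tL\Big)^p\le c\min\Big\{Et^{-q},\Big(\frac Lt\Big)^{\kappa/\alpha}\Big\}.$$
For large $N$, it therefore holds at an admissible height with
$$t\asymp\tau_*(M_SN/\varsigma^2).\tag{9}$$
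In Theorem 8(a) and (c), $M_S$ is a fixed parameter of the learner, and **the constant $c$ there also depends on $M_S$**. Changing the argument of $\tau_*$ by a power of $M_S$ changes only this constant. With a constant free of $M_S$, the bounds proved below are $cH\tau_*(M_SN/H^2)$ and $cH\bar\tau(M_SN)$.

### D.2 Proof of Theorem 8

*Parts (b) and (c).* Let $\rho=P(\cdot\mid x)=\nu'$ for all $x$. In (b), take $\nu'=\nu$. In (c), $\kappa=0$ and there is one island, and we take $\nu'$ to be the point mass at its center. Let the reward be $\pm1$ with mean $-\Delta_\omega$.

Then $T^*f=-\Delta_\omega$ for every $f\in\mathcal F^0$, so the class is complete. By (3),
$$\operatorname{Loss}(\widehat\pi)=\sum_h\gamma^h\int\Delta_\omega\,d(\nu'\otimes\widehat\pi_h).$$
Lemma 11 applies with $\varsigma=1$, and the average loss is at least $Ht/2$. Now use (9).

*Part (a): the model.* Let $y:S\to[-1,1]$ be continuous, with $y=0$ on $[0,1]^{d_S}$ and $y=\pm1$ on $\{\pm s_1\ge2\}$. Let $\nu_\pm$ be uniform on the latter two sets. The class is $\mathcal F=Hy+\mathcal F^0$. It is bounded by $H$, and all its members have $V_f=Hy$.

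Cut each core into $w$ congruent slabs, and cut each slab into two congruent boxes. The *heart* of such a box is the concentric box with half the side lengths. For each box, fix a continuous function with values in $[0,1]$ that equals one on the heart and vanishes off the interior of the box.

A bit vector $z$ selects one box in each slab. Let $\chi_z$ be the sum of the selected functions, and let $\nu_z$ be uniform on the selected hearts. Let $\rho$ be uniform on all hearts. Then $\nu_z\le2\rho\le2^{d_S+1}\nu$, so these laws are spread.

The reward is $y(s)$. With $\chi=\chi_z(s)$, $y=y(s)$ and $\delta=\Delta_\omega(x)/(\gamma H)\le1/(2H)$, define
$$P(\cdot\mid x)=\chi(1-\delta)\,\nu_z+\frac{(1-\chi)(1+y-\delta)}2\,\nu_++\frac{(1-\chi)(1-y)+(1+\chi)\delta}2\,\nu_- .$$
Both $\chi$ and $\delta$ vanish where $y\ne0$. So the weights are nonnegative, continuous and sum to one, and $Py=y-\delta$. For every $f\in\mathcal F$,
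$$T^*f=y+\gamma H(y-\delta)=Hy-\Delta_\omega .$$
Thus the class is complete, and the action gaps are $\Delta_\omega$.

*Part (a): the loss.* On the selected hearts, $P(\cdot\mid x)\ge\gamma\nu_z$. By induction, $\operatorname{Law}(S_h)\ge\gamma^h\nu_z/2$ under every policy. By (3),
$$\operatorname{Loss}(\widehat\pi)\ge\frac12\sum_h\gamma^{2h}\int\Delta_\omega\,d(\nu_z\otimes\widehat\pi_h).\tag{10}$$

*Part (a): hiding the bits.* Draw $z$ uniformly, and append to the run a test state drawn from $\nu_z$. A draw from $\nu_z$ picks a uniform slab, reads its bit, and picks a uniform point of the selected heart. Evaluating $\chi_z$ at a query reads at most one bit. So the experiment makes at most $2N+1$ reads, and each falls in any given slab with conditional probability at most $M_S/w$.

Couple this with the experiment in which every read returns a new independent bit. The two agree unless a slab is read twice. That event has probability at most $(2N+1)^2M_S/w$, which is at most $1/4$ for large $w$.

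In the second experiment, $\nu_z$ is replaced by $\rho$, the function $\chi_z$ is replaced by its mean $\bar\chi\le1/2$, and the test state is independent of the run. On the islands, the first mixture weight is $\bar\chi(1-\delta)$ and the other two are at least $3/16$. So the $\chi^2$-divergence between the kernels for $\delta$ and $\delta'$ is at most $C(\delta-\delta')^2$.

Lemma 11 therefore applies with $\varsigma=H$ and $\nu'=\rho$. In the original experiment, each integral in (10) has average expectation at least $t/2-t/4$. The average loss is at least $Ht/16$, and (9) gives the claim.

*Part (d): the class.* Let $S=[0,1]^{d_S}$ and $\rho=\delta_0$, and let the next state be $(s_2,\dots,s_{d_S},a_1)$. For $\theta=(t,x_0)\in[0,1/2]\times X$, let the reward be $\pm1$ with mean $(t-\|x-x_0\|_\infty)_+$, and let $T_\theta$ be the Bellman operator.

Let $\mathcal F$ be the closure of all finite compositions $T_{\theta_1}\cdots T_{\theta_k}0$. It is complete for every $\theta$. The rewards and the dynamics are 1-Lipschitz, so its members are $H$-Lipschitz and bounded by $H$. To obtain an $\epsilon$-net, keep the outermost $\lceil H\log(2H/\epsilon)\rceil$ operators and round their parameters to a grid of mesh $\epsilon/(4H)$. So $\log N_\infty(\epsilon)\le C_\gamma\log^2(3/\epsilon)$.

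*Part (d): testing.* Let $x_0$ range over the centers of $M=\lfloor1/(2t)\rfloor^{d_S+d_A}$ disjoint open balls of radius $t$. Every state can be reached in $d_S$ steps, so the optimal return is at least $\gamma^{d_S}t$.

Let $U_{x_0}$ be the normalized discounted occupancy of the ball around $x_0$ under $\widehat\pi$. The dynamics are common to the family, so this is a function of $\widehat\pi$ alone. Also $\sum_{x_0}U_{x_0}\le1$, and the return of $\widehat\pi$ is at most $HtU_{x_0}$.

Compare with the model of mean reward zero. The chain rule and Pinsker's inequality, as in Lemma 11 but without stopping, give
$$\frac1M\sum_{x_0}\mathbb E_{x_0}U_{x_0}\le\frac1M+C\sqrt{\frac{t^2N}M}.$$
For $t=c_\gamma N^{-1/(d_S+d_A+2)}$ and large $N$, this is at most $\gamma^{d_S}/(2H)$. The average loss is then at least $\gamma^{d_S}t/2$. ∎

### D.3 Proof of Theorem 9(b)

The class will contain the truth and many decoys. Every decoy has the wrong greedy action and can also fit the noise elsewhere. As in D.1, case (D) follows from (F) with $\kappa=d_S$ and small $\alpha$.

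*Parameters.* Let $m_0=n^{q/(2+q)}$ if $q\le2$, and $m_0=n$ otherwise. For small constants $c_1,c_2$, put
$$\Gamma=n^{1-2/\max\{2+q,2q\}},\qquad\eta=c_1m_0^{-1/q},\qquad t=(c_2\Gamma/n)^{1/(2+p)} .$$
Then $\Gamma\to\infty$, $\eta\sqrt{nm_0}=c_1\Gamma$, $n\eta^2\le c_1^2\Gamma$ and $t\asymp n^{-1/\vartheta}$.

*Model and class.* Use the islands of D.1 in $S=[0,1]^{d_S}$, with $L=1$, height $t$ and a single group. Let $\Delta_1,\Delta_2$ be the gap functions of two disjoint action cubes in $\{a_1<1/2\}$. Take $\rho=P(\cdot\mid x)=\nu$ and $R_i=-\Delta_1(X_i)+\sigma_i/2$, with independent uniform signs $\sigma_i$.

Divide each state coordinate into $\lfloor m_0^{1/(\alpha\bar p)}\rfloor$ equal parts, and each coordinate of $[1/2,1]^{d_A}$ into $\lfloor m_0^{1/(\beta\bar p)}\rfloor$ equal parts. This gives $m$ boxes, with $cm_0\le m\le m_0\le n$. Let $\Psi_1,\dots,\Psi_m$ be the rescaled bumps on them. The class consists of $-\Delta_1$ and the decoys
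$$f_\xi=-\Delta_2-\eta\sum_l\xi_l\Psi_l,\qquad\xi\in\{0,1\}^m .$$

Every member has $V_f\equiv0$, so the class is complete and the labels equal the rewards. Since $q\le\bar p$, we have $\eta\le m_0^{-1/\bar p}$, and (7) gives the smoothness condition. Two functions cover the class at scales $\epsilon\ge\eta$. At smaller scales, $\log N_\infty(\epsilon)\le m+1\le2\epsilon^{-q}$.

*Least squares selects a decoy.* Let $Z_l=\sum_i\sigma_i\Psi_l(X_i)$ and $U=\sum_l(Z_l)_-$, and choose $\xi_l=1\{Z_l<0\}$. The supports of the $\Psi_l$ and of $w_0=\Delta_1-\Delta_2$ are disjoint. So the sum of squared errors of $f_\xi$, minus that of the truth, is at most
$$Z_0+n\eta^2-\eta U,\qquad Z_0=\sum_i\big(w_0(X_i)^2-\sigma_iw_0(X_i)\big).$$
Since $\int w_0^2\,d\lambda\le2t^{2+p}$, we have $\mathbb E|Z_0|\le2c_2\Gamma+\sqrt{2c_2\Gamma}$.

For $l\ge1$, we have $\mathbb EZ_l^2\asymp n/m$, and $\mathbb EZ_l^4\le C(n/m)^2$ because $m\le n$. Hölder's inequality gives $\mathbb E|Z_l|\ge c\sqrt{n/m}$, and by symmetry $\mathbb EU\ge c\sqrt{nm}$. Changing one observation changes $U$ by at most two, so the Efron–Stein inequality gives $\operatorname{Var}U\le2n$. As $m\to\infty$, it follows that $\eta U\ge c\,c_1\Gamma$ with probability tending to one.

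Choose $c_1$ small, and then $c_2$ small. By Markov's inequality for $Z_0$, the excess is negative with probability at least $1/2$ for all large $n$. On that event, every least-squares solution is a decoy.

On the cores, each greedy action of a decoy has $\Delta_2=0$, and hence $\Delta_1=t$. Its policy therefore has loss $Ht$, and $\mathbb E\operatorname{Loss}(\pi_{Q_K})\ge Ht/2\ge cn^{-1/\vartheta}$. ∎
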